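# Twice the Budget Is the Exact Threshold for Matrix-wise Sparse Nonnegative Least Squares with Totally Nonnegative Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-wise sparse nonnegative least squares asks for a nonnegative matrix $X$ with at most $q$ non-zero entries that minimizes $\|B-AX\|_F$. Exact methods take exponential time, and the usual guarantees for greedy and convex methods degrade with the conditioning of $A$. We study dictionaries all of whose minors are nonnegative. This class contains Gaussian peaks, exponential decays and B-splines, and its members can be arbitrarily ill-conditioned. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm that uses at most $(2+\varepsilon)q$ non-zero entries and whose error is at most $1+\varepsilon$ times the optimal error for the budget $q$. No assumption is made on the noise, on the separation of the atoms or on a condition number. We then show that the factor 2 is optimal. Under the Exponential Time Hypothesis, no polynomial-time algorithm limited to $(2-\varepsilon)q$ non-zero entries achieves any finite approximation ratio.

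## 1 Introduction

Given a dictionary $A\in\mathbb R^{m\times r}$, whose columns $a_1,\dots,a_r$ are called atoms, and a vector $b$, the nonnegative least squares (NNLS) problem is to minimize $\|b-Ax\|$ over $x\ge0$. The atoms are often sampled from a one-parameter family. For instance,

- In spectroscopy and spike deconvolution, they are shifted peaks, $A(i,j)=\exp(-(s_i-t_j)^2/\sigma^2)$.
- In magnetic resonance relaxometry, they are decays, $A(i,j)=\exp(-s_i/t_j)$ with $t_j>0$ (Whittall and MacKay, 1989).
- In curve fitting, they are steps or B-splines.

When sampling points and parameters are listed in increasing order, these matrices are *totally nonnegative* (TN): all their minors are nonnegative (Pinkus, 2010). On a fine grid, neighbouring peaks or decays are almost collinear.

### 1.1 Sparsity and NNLS

Let $\|x\|_0$ be the number of non-zero entries of $x$. The optimal error of $k$-sparse NNLS is
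$$E_k(b)=\min\{\|b-Ax\| : x\ge0,\ \|x\|_0\le k\}.$$
The values $E_0(b),\dots,E_r(b)$ describe the Pareto front between error and sparsity.

### 1.2 Sparsity with multiple right-hand sides

For NNLS with multiple right-hand sides (MNNLS), Nadisic, Cohen, Vandaele and Gillis (2022) proposed to share one budget among the $n$ columns of a data matrix $B$:
$$\mathrm{OPT}(q)=\min\{\|B-AX\|_F : X\ge0,\ \|X\|_0\le q\}.\tag{1}$$
Their algorithm Salmon computes a Pareto front for each column, then selects one point on each front. They prove that the selection is nearly optimal. The fronts, however, come either from exponential-time branch and bound or from heuristics, and in their experiments only branch and bound copes well with ill-conditioned dictionaries. This leaves open what can be guaranteed for (1) in polynomial time when $A$ is ill-conditioned.

### 1.3 Contribution and outline of the paper

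We answer this question for TN dictionaries. For every fixed $\varepsilon\in(0,1]$, the situation is as follows.

| Non-zero entries allowed | Error attainable in polynomial time | Reference |
|---|---|---|
| $(2+\varepsilon)q$ | $(1+\varepsilon)\,\mathrm{OPT}(q)$ | Theorem 1(a) |
| $2q$ | $r\cdot\mathrm{OPT}(q)$ | Theorem 1(b) |
| $(2-\varepsilon)q$ | no finite multiple of $\mathrm{OPT}(q)$ | Theorem 2 |

The last line assumes the Exponential Time Hypothesis (ETH), which states that 3-SAT has no algorithm subexponential in the number of variables. The first two lines are unconditional, and they only need the Gram matrix $G=A^\top A$ to be TN. By the Cauchy–Binet formula, this holds whenever $A$ is TN. All inputs are rational, and running times count bit operations.

Section 2 reviews earlier work and the classical tools we use. Section 3 presents and analyses the algorithm, and Section 4 proves the lower bound. Section 5 concludes.

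## 2 Related work

### 2.1 Guarantees for sparse least squares

For general dictionaries, sparse least squares remains hard when the budget is multiplied by any constant, under a standard complexity assumption (Foster et al., 2015). Guarantees for greedy methods depend on sparse eigenvalues (Das and Kempe, 2011; Zhang, 2011). Axiotis and Sviridenko (2021) multiply the budget by the order of a restricted condition number. Lin et al. (2026) show, under a small-set expansion hypothesis, that no smaller power of that number suffices. Das and Kempe (2008) give an approximation scheme for banded Gram matrices with a controlled condition number. For nonnegative systems with a $k$-sparse solution, Bhaskara et al. (2015) reach an additive $\ell_1$ error $\varepsilon\|b\|_1$ with $O(k/\varepsilon^3)$ atoms.

For Chebyshev systems, $2k+1$ exact samples determine a nonnegative $k$-sparse measure; see Eftekhari et al. (2018), whose stability bounds depend on the separation of the sources. For univariate Gaussian mixtures in total variation, Li and Schmidt (2015) obtain a constant error factor with $k$ components, in time superpolynomial in $k$. Li et al. (2021) run in polynomial time with polylogarithmically many times more components. We know of no earlier $(1+\varepsilon)$-approximation for arbitrary TN dictionaries with a sparsity factor independent of $\varepsilon$, and of no earlier sharp threshold for this class.

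Our algorithm borrows three familiar devices: backward elimination (Couvreur and Bresler, 2000), the alternation of forward and backward steps (Zhang, 2011), and the removal of small separators before dynamic programming (Baker, 1994).

### 2.2 Total positivity

The material of this subsection is classical. Here and in Section 3, $G$ is TN.

For an index set $N$, let $L_N$ be the span of the atoms indexed by $N$, and $P_N$ the orthogonal projector onto $L_N$. An index set is *independent* if its atoms are linearly independent. Relative to an ordered index set $S$, we use three notions.

- A subset is *paired* if it is a disjoint union of pairs of consecutive elements of $S$.
- A subset $R$ is *alternating* if an even number of elements of $S\setminus R$ lies between any two elements of $R$. The complement of a paired set is alternating.
- A subset has *width at most $p$* if it does not contain $p+1$ elements of which no two are consecutive in $S$. It then has at most $2p$ elements.

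If $|S|\ge2p$, every set of width at most $p$ lies in a paired set of size at most $2p$, which we call its *cover*. To construct it, number $S$ as $1,\dots,s$ and cover the set greedily from the left by pairs $\{t_i,t_i+1\}$, $i=1,\dots,p'$, where $p'\le p$. Then replace $t_i$ by $\min(t_i,\,s-2(p'-i)-1)$.

**Lemma 1.** *Let $S$ be independent, let $R\subseteq S$ be alternating, and let $N=S\setminus R$. The residual atoms $\tilde a_i=(I-P_N)a_i$ satisfy $\langle\tilde a_i,\tilde a_j\rangle\ge0$ for all $i,j\in S$.*

*Proof.* We may assume $i,j\in R$. By the Schur complement formula,
$$\langle\tilde a_i,\tilde a_j\rangle=(-1)^\nu\,\frac{\det G(N\cup\{i\},N\cup\{j\})}{\det G(N,N)},$$
where $\nu$ is the number of elements of $N$ between $i$ and $j$. This number is even. ∎

The next lemma is a discrete form of Gaussian quadrature, or of the Markov–Krein principal representation (Karlin and Studden, 1966). It turns a fit with coefficients of arbitrary sign on a paired set into a nonnegative fit. Appendix A proves it in the form we need.

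**Lemma 2.** *Let $S\subseteq J$ be index sets with $S$ independent. Let $z\ge0$ be supported in $S$, and let $N$ be paired in $J$, with $|N|=2p$. There is $x\ge0$, supported on a subset of width at most $p$ in $S$, such that*
$$\|Az-Ax\|\le\operatorname{dist}(Az,L_N).$$
*If $J=S$, one linear program computes such a vector, denoted $\mathrm{Quad}(z,N)$.*

## 3 Solving matrix-wise $q$-sparse MNNLS

### 3.1 The algorithm

We keep the two steps of Salmon. Step 1 computes a vector $x_{j,k}$ for every column $j$ and every $k\in\{0,\dots,r\}$, with $x_{j,0}=0$. Step 2 chooses integers $k_j$ with $\sum_jk_j\le q$ that minimize $\sum_j\|B(:,j)-Ax_{j,k_j}\|^2$, and returns the matrix with columns $x_{j,k_j}$. We solve step 2 exactly by the standard knapsack recursion. The new part is step 1.

Fix a column $b$ and $k\ge1$. Let $z$ be an NNLS solution for $b$ whose support $S$ is independent, and let $u=Az$. All later vectors are supported in $S$. Define
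$$F(N)=\operatorname{dist}(u,L_N)^2,\qquad \theta(N)=\max_{t\in S}\big(F(N)-F(N\cup\{t\})\big),$$
$$\mu(x)=\min_{i\in\operatorname{supp}x}x_i^2\operatorname{dist}\big(a_i,L_{\operatorname{supp}x\setminus\{i\}}\big)^2 .$$
Thus $\theta$ is the largest gain from adding one atom, and $\mu$ is the smallest cost of removing one. We use three operations.

- An *insertion* replaces a paired set $N$ by the cover of $N\cup\{t\}$, where $t$ attains $\theta(N)$. The size grows by at most 2, and $F$ drops by at least $\theta(N)$.
- A *deletion with target $v$* replaces $x$ by the best of the NNLS fits of $v$ on the sets $\operatorname{supp}x\setminus\{i\}$, $i\in\operatorname{supp}x$.
- $\mathrm{Blocks}(x)$ removes many atoms at once by dynamic programming. It is defined in Lemma 6.

For a rational $\varepsilon\in(0,1]$, put
$$\eta=\varepsilon/10,\qquad T=\lceil\exp(3000/\eta^2)\rceil,\qquad K=9T/\eta^2,\qquad \delta=1/\lceil32T/\varepsilon\rceil,$$
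and let $W=W(K,\delta)$ be the constant of Lemma 6.

**Algorithm 1** (one column $b$, one sparsity level $k$).

1. If $\varepsilon k<2W+4$, enumerate all supports of size $k$ and return an optimal $k$-sparse solution.
2. Compute $z$, $S$ and $u$. If $|S|\le2k$, return $z$. If $|S|\le8Tk$, set $x^0=z$ and go to line 5.
3. Start from $x=0$, and repeat the following $\lceil\log_2(\|u\|^2/\mu(z))\rceil$ times.
   - Let $N$ be the cover of $\operatorname{supp}x$, and perform $16k$ insertions.
   - Let $x$ be the NNLS fit of $u$ on the support of $\mathrm{Quad}(z,N)$.
   - Perform deletions with target $u$ until $\|x\|_0\le4k$.
4. Let $N_{4k}$ be the cover of $\operatorname{supp}x$, and obtain $N_{4k+1},\dots,N_{4Tk}$ by insertions. Choose $p\in\{4k,\dots,4Tk-1\}$ minimizing $p\,\theta(N_p)$, and set $x^0=\mathrm{Quad}(z,N_p)$.
5. Starting from $x^0$, perform deletions with target $Ax^0$ until at most $2k$ non-zero entries remain. Apply Blocks to every vector of this sequence except the last. Among the outputs and the last vector, return the one that best fits $b$.

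Line 3 finds a constant-factor approximation. Line 4 separates from $u$ a residual that is almost orthogonal to every sparse nonnegative fit, which leaves a problem on $O_\varepsilon(k)$ atoms. Line 5 solves that problem.

**Theorem 1.** *Let $A^\top A$ be TN, and let $B$ and $q$ be arbitrary.*

*(a) Fix $\varepsilon\in(0,1]$. With Algorithm 1 in step 1, the method returns in polynomial time a matrix $X\ge0$ such that*
$$\|X\|_0\le(2+\varepsilon)q\qquad\text{and}\qquad\|B-AX\|_F\le(1+\varepsilon)\,\mathrm{OPT}(q).$$

*(b) Suppose instead that step 1 starts from $z$ and performs deletions with target $u$ until at most $2k$ non-zero entries remain. Then the method returns in polynomial time $X\ge0$ with $\|X\|_0\le2q$ and $\|B-AX\|_F\le r\cdot\mathrm{OPT}(q)$.*

The rest of this section proves the theorem. If $|S|\le2k$, the vector $z$ meets all requirements, so we assume $|S|>2k$.

### 3.2 Reduction to paired supports

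Write $\operatorname{err}(x)=\|u-Ax\|^2$, and let
$$\Delta=\min\{F(V): V\text{ paired in }S,\ |V|\le2k\}.$$
The next lemma shows that $k$ pairs from the NNLS support do at least as well as any $k$ atoms of the whole dictionary. This is the source of the factor 2.

**Lemma 3.** *For every $x$ supported in $S$,*
$$\|b-Ax\|^2=\|b-u\|^2+\operatorname{err}(x),\qquad\text{while}\qquad E_k(b)^2\ge\|b-u\|^2+\Delta.\tag{2}$$
*Moreover, $\Delta\ge\mu(z)>0$. There are a set $V$, paired in $S$ with $|V|\le2k$, and a vector $y^*\ge0$ supported in $V$, such that $\operatorname{err}(y^*)=F(V)=\Delta$.*

*Proof.* The optimality conditions for $z$ give $b-u\perp L_S$, hence the equality in (2).

Let $y$ attain $E_k(b)$. Since $u$ is the projection of $b$ onto a convex cone containing $Ay$, we have $E_k(b)^2\ge\|b-u\|^2+\|u-Ay\|^2$. Apply Lemma 2 with $J=\{1,\dots,r\}$ and $N$ the cover of $\operatorname{supp}y$ in $J$. We obtain $x$ with $\operatorname{err}(x)\le\|u-Ay\|^2$, whose support has width at most $k$ in $S$. Its cover shows that $\Delta\le\|u-Ay\|^2$.

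A set of size at most $2k$ misses some element of $S$, so $\Delta\ge\mu(z)$. This is positive because $S$ is independent. Finally, let $y^*=\mathrm{Quad}(z,V')$ for a set $V'$ attaining $\Delta$, and let $V$ be the cover of its support. Then $\Delta\le F(V)\le\operatorname{err}(y^*)\le\Delta$. ∎

We fix such $V$ and $y^*$ for the analysis.

### 3.3 Insertions and deletions

The first estimate is the submodularity-ratio argument of Das and Kempe (2011), with Lemma 1 in place of an eigenvalue bound.

**Lemma 4.** *Let $N$ be paired in $S$, let $x\ge0$ be supported in $S$, and put $d=\|P_Nu-Ax\|$. Then*
$$F(N)+d^2-2d\sqrt{\theta(N)\|x\|_0}\ \le\ \operatorname{err}(x)\ \le\ F(N)+d^2.\tag{3}$$
*In particular, $\theta(N)\ge(F(N)-\Delta)/(2k)$.*

*Proof.* Let $\tilde a_i=(I-P_N)a_i$ and $w=u-P_Nu=\sum_iz_i\tilde a_i$. Then
$$\operatorname{err}(x)=F(N)+d^2-2\sum_tx_t\langle w,\tilde a_t\rangle .$$
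Lemma 1 and the definition of $\theta$ give $0\le\langle w,\tilde a_t\rangle\le\sqrt{\theta(N)}\,\|\tilde a_t\|$. By Cauchy–Schwarz and Lemma 1,
$$\Big(\sum_tx_t\|\tilde a_t\|\Big)^2\le\|x\|_0\sum_tx_t^2\|\tilde a_t\|^2\le\|x\|_0\,\|(I-P_N)Ax\|^2\le\|x\|_0\,d^2 .$$
This proves (3). Taking $x=y^*$ and minimizing its left-hand side over $d$ gives $F(N)-2k\,\theta(N)\le\Delta$. ∎

The second estimate shows that a good nonnegative fit with more than $2k$ atoms has an atom that is cheap to remove, whatever the conditioning. We call $x\ge0$ *fitted to $v$* if $Ax=P_{\operatorname{supp}x}\,v$. Every NNLS fit of $v$ has this property.

**Lemma 5.** *Let $x\ge0$ be supported in $S$, with $j=\|x\|_0>2k$.*

*(i) We have $\mu(x)\le\operatorname{dist}(Ax,L_V)^2/(j-2k)$.*

*(ii) If $x$ is fitted to $v$, a deletion with target $v$ increases $\|v-Ax\|^2$ by at most $\mu(x)$.*

*(iii) If $x$ is fitted to $u$, a deletion with target $u$ multiplies $\operatorname{err}(x)+\Delta$ by at most $1+2/(j-2k)$.*

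*Proof.* (i) Let $U=\operatorname{supp}x$, and let $e_1,\dots,e_p$ be an orthonormal basis of $L_U\cap L_V^\perp$. Then $p\ge j-2k$. Write $e_\ell=\sum_{i\in U}c_{\ell i}\,x_ia_i$.

Let $(h_i)$ be the basis of $L_U$ dual to $(x_ia_i)$. Then $c_{\ell i}=\langle e_\ell,h_i\rangle$ and $\|h_i\|^{-1}=x_i\operatorname{dist}(a_i,L_{U\setminus\{i\}})$. Bessel's inequality gives $\sum_\ell c_{\ell i}^2\le1/\mu(x)$. Hence $\sum_\ell c_{\ell i}c_{\ell t}\le1/\mu(x)$ for all $i,t$.

Put $\tilde a_i=(I-P_V)a_i$. Since $e_\ell\perp L_V$, we also have $e_\ell=\sum_ic_{\ell i}x_i\tilde a_i$. The products $x_ix_t\langle\tilde a_i,\tilde a_t\rangle$ are nonnegative by Lemma 1, so
$$p=\sum_{i,t}\Big(\sum_\ell c_{\ell i}c_{\ell t}\Big)x_ix_t\langle\tilde a_i,\tilde a_t\rangle\le\frac{\|\sum_ix_i\tilde a_i\|^2}{\mu(x)}=\frac{\operatorname{dist}(Ax,L_V)^2}{\mu(x)} .$$

(ii) Let $i$ attain $\mu(x)$, and let $x^-$ be the coefficient vector of $P_{U\setminus\{i\}}Ax$. Then $\|A(x-x^-)\|^2=\mu(x)$. Move from $x$ towards $x^-$ until an entry indexed by $U$ first vanishes. The resulting vector $x'$ is nonnegative and is feasible for one of the NNLS problems in the deletion. Since $v-Ax\perp L_U$, we have $\|v-Ax'\|^2\le\|v-Ax\|^2+\mu(x)$.

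(iii) Combine (i) and (ii) with $\operatorname{dist}(Ax,L_V)^2\le2(\operatorname{err}(x)+\Delta)$. ∎

### 3.4 Removing many atoms at once

The atoms may be correlated over arbitrarily long ranges, so the set of atoms to keep does not split into independent pieces. We look instead at the atoms to remove, whose interactions are governed by the inverse Gram matrix. If no single removal is very cheap, a cheap alternating set of removals has exponentially decaying interactions along most of its length.

**Lemma 6.** *Let $K\ge1$, and let $\delta\le1/2$ be the reciprocal of an integer. There are an integer $W=W(K,\delta)$ and a polynomial-time procedure Blocks with the following properties. Its input is $k$ and a vector $x\ge0$ with independent support of size $s>2k$. Any output $x'$ is nonnegative, is supported in $\operatorname{supp}x$, and satisfies*
$$\|x'\|_0\le2k+2\delta s+W+2.$$
*Suppose that some set $V_1$, paired in $\operatorname{supp}x$ with $|V_1|\le2k$, satisfies $\operatorname{dist}(Ax,L_{V_1})^2\le Ks\,\mu(x)$. Then there is an output, and*
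$$\|Ax-Ax'\|^2\le\frac{\operatorname{dist}(Ax,L_{V_1})^2}{1-\delta}.$$

*Proof.* Restrict the dictionary to $\operatorname{supp}x$, numbered $1,\dots,s$. Its Gram matrix is TN and positive definite; let $Q$ be its inverse. Write $\mu=\mu(x)$ and
$$\rho_{ij}=\frac{(-1)^{i+j}Q_{ij}}{\sqrt{Q_{ii}Q_{jj}}},\qquad\beta_i=\frac{(-1)^ix_i}{\sqrt{Q_{ii}}}.$$
By block inversion, the cost of removing a set $R$ is
$$f(R):=\operatorname{dist}(Ax,L_{\{1,\dots,s\}\setminus R})^2=\beta_R^\top\,\rho(R,R)^{-1}\beta_R .$$
In particular, $\beta_i^2=f(\{i\})\ge\mu$.

*Four inequalities.* By Jacobi's formula for the minors of an inverse, $\rho$ is TN. It is also positive definite with unit diagonal. Its entries therefore lie in $[0,1]$, and the minor on rows $i,t$ and columns $t,j$ gives
$$\rho_{ij}\le\rho_{it}\rho_{tj}\qquad(i<t<j).\tag{4}$$

If $i$ and $j$ have opposite parity, then $\beta_i\beta_j\le-\mu$, so
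$$f(\{i,j\})=\frac{\beta_i^2+\beta_j^2-2\rho_{ij}\beta_i\beta_j}{1-\rho_{ij}^2}\ge\frac{2\mu}{1-\rho_{ij}}.\tag{5}$$

Now let $R$ be alternating, with residual atoms $\tilde a_i$ as in Lemma 1. Then $f(R)=\|\sum_{i\in R}x_i\tilde a_i\|^2$, and all cross terms are nonnegative. Projecting out more atoms can only shorten a vector. Hence, for disjoint subsets $R_\ell$ of $R$,
$$f(R)\ge\sum_\ell\Big\|\sum_{i\in R_\ell}x_i\tilde a_i\Big\|^2\ge\sum_\ell f(R_\ell).\tag{6}$$
Keeping only the diagonal terms gives $f(R)\ge\mu\operatorname{tr}\big(\rho(R,R)^{-1}\big)$, and so
$$\lambda_{\min}(\rho(R,R))\ge\mu/f(R).\tag{7}$$

*The procedure.* Put $\Lambda=KW/\delta$ and $\gamma=\delta/(4W\Lambda)$. Choose $W$ to be a multiple of $2/\delta$, large enough that
$$\exp\big(-\delta^2W^2/(2\Lambda)\big)\le\gamma .$$
This is possible because the left side decays exponentially in $W$ and the right side polynomially.

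A *block* is a nonempty set of at most $W$ indices whose cost is at most $\Lambda\mu$. A *chain* is a possibly empty sequence of blocks $R_1,R_2,\dots$ such that

- each block lies entirely to the left of the next;
- the union of the blocks is alternating;
- $\rho_{ij}\le\gamma$ whenever $i=\max R_\ell$ and $j=\min R_{\ell+1}$.

Among the chains with at least $s-2k-2\delta s-W$ elements, the procedure finds one minimizing $\sum_\ell f(R_\ell)$, and gives no output if none exists. This is a shortest-path computation. A state consists of the last index used and the number of indices used, and there are at most $(s+1)^W$ blocks. The test $\rho_{ij}\le\gamma$ is rational after squaring.

Let $R$ be the union of the chain. If $|R|\le2$, return $x$. Otherwise, the complement of $R$ becomes a paired set $N$ after adding $\min R$, $\max R$, both or neither, and we return $\mathrm{Quad}(x,N)$. In both cases the sparsity bound holds, and $\|Ax-Ax'\|^2\le f(R)$.

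*The cost of a chain is almost additive.* By (4), $\rho_{ij}\le\gamma^{|\ell-\ell'|}$ for $i\in R_\ell$ and $j\in R_{\ell'}$. Let $M$ be the block-diagonal part of $\rho(R,R)$. The symmetric nonnegative matrix $\rho(R,R)-M$ has row sums at most $2W\gamma/(1-\gamma)\le\delta/\Lambda$, which also bounds its spectral norm. By (7), $M\succeq I/\Lambda$. Thus $\rho(R,R)\succeq(1-\delta)M$, and
$$f(R)\le\frac1{1-\delta}\sum_\ell f(R_\ell).\tag{8}$$

*A good chain exists.* Let $R^*$ be the complement of $V_1$. It is alternating, has at least $s-2k$ elements, and satisfies $f(R^*)\le Ks\mu$. Cut it into groups of $W$ successive elements, and discard the incomplete last group.

Discard also every group of cost larger than $\Lambda\mu$. By (6), these groups contain at most $WKs/\Lambda=\delta s$ elements. From each remaining group discard the last $\delta W$ elements, which loses at most $\delta s$ more.

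The elements discarded from one such group form $\delta W/2$ disjoint couples $\{i,j\}$ of successive elements of $R^*$. By (6), the costs of these couples sum to at most $\Lambda\mu$. By (5) and Cauchy–Schwarz,
$$\sum_{\{i,j\}}(1-\rho_{ij})\ge\sum_{\{i,j\}}\frac{2\mu}{f(\{i,j\})}\ge\frac{\delta^2W^2}{2\Lambda}.$$
The product of these $\rho_{ij}$ is therefore at most $\gamma$. By (4), so is the entry of $\rho$ for any two indices on opposite sides of the couples.

Between retained elements we have discarded only even numbers of elements of $R^*$, so the retained set is alternating. The shortened groups thus form a chain of the required size. By (6), their costs sum to at most $f(R^*)=\operatorname{dist}(Ax,L_{V_1})^2$. Applying (8) to the optimal chain completes the proof. ∎

### 3.5 Proof of Theorem 1

Suppose that step 1 always returns a vector with at most $\alpha k$ non-zero entries and error at most $\lambda E_k(b)$. The column sparsities of an optimal solution of (1) are a feasible choice in step 2. Hence $\|X\|_0\le\alpha q$ and $\|B-AX\|_F\le\lambda\,\mathrm{OPT}(q)$. By (2), for $\lambda\ge1$ it suffices to prove $\operatorname{err}(x)\le\lambda^2\Delta$.

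*Part (b).* We start from $\operatorname{err}(z)=0$, and the support shrinks at each deletion. Lemma 5(iii) gives
$$\operatorname{err}(x)\le\Delta\prod_{i=1}^{|S|-2k}\Big(1+\frac2i\Big)=\binom{|S|-2k+2}{2}\Delta\le r^2\Delta .$$

*Part (a).* Line 1 is exact, so assume $W+2\le\varepsilon k/2$. We first treat the case $|S|>8Tk$, in which all the covers in lines 3 and 4 exist.

*Line 3.* Consider a round that starts from $x$ with $\|x\|_0\le4k$. The cover has size at most $8k$ and satisfies $F(N)\le\operatorname{err}(x)$. By Lemma 4, after the insertions we have $|N|\le40k$ and
$$F(N)\le\Delta+\Big(1-\frac1{2k}\Big)^{16k}\operatorname{err}(x)\le\Delta+e^{-8}\operatorname{err}(x).$$
By Lemma 2, the NNLS fit has at most $40k$ non-zero entries and squared error at most $F(N)$. By Lemma 5(iii), the deletions multiply $\operatorname{err}+\Delta$ by at most $\prod_{i=2k+1}^{38k}(1+2/i)\le19^2$. The round therefore ends with
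$$\operatorname{err}(x_{\rm new})\le722\Delta+\tfrac12\operatorname{err}(x).$$
Since $\operatorname{err}(0)=\|u\|^2$ and $\mu(z)\le\Delta$, line 3 ends with $\operatorname{err}(x)\le1445\Delta$.

*Line 4.* Summing over $4k\le p<4Tk$, we have
$$\sum_p\theta(N_p)\le F(N_{4k})\le1445\Delta,\qquad\sum_p\frac1{2p}\ge\frac{\ln T}2\ge\frac{1500}{\eta^2}.$$
The selected set $N=N_p$ thus satisfies $2p\,\theta(N)\le\eta^2\Delta$.

Put $v=P_Nu$ and $D=\|v-Ay^*\|$. Both $x^0$ and $y^*$ have at most $2p\le8Tk$ non-zero entries. Moreover, $\operatorname{err}(x^0)\le F(N)$ and $\operatorname{err}(y^*)=\Delta$. The lower bound in (3), applied to these two vectors, gives
$$\|v-Ax^0\|\le2\eta\sqrt\Delta,\qquad F(N)+(D-\eta\sqrt\Delta)^2\le(1+\eta^2)\Delta.\tag{9}$$

If $|S|\le8Tk$, take $N=S$, $v=u$ and $x^0=z$ instead. Then $F(N)=0$ and $D=\sqrt\Delta$, so (9) and the upper bound in (3) still hold. In both cases, $D\le(1+2\eta)\sqrt\Delta$.

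*Line 5.* Every candidate has at most $2k+16\delta Tk+W+2\le(2+\varepsilon)k$ non-zero entries. We show that one of them is accurate.

Let $x^1$ be the first vector of the deletion sequence such that
$$\|x^1\|_0\le2k\qquad\text{or}\qquad\mu(x^1)\ge\frac{\eta^2\Delta}{8Tk}.$$
At most $8Tk$ deletions precede it, so Lemma 5(ii) gives $\|Ax^0-Ax^1\|\le\eta\sqrt\Delta$. Hence $\|v-Ax^1\|\le3\eta\sqrt\Delta$.

If $\|x^1\|_0\le2k$, let $x=x^1$. Otherwise put $s=\|x^1\|_0$, and apply Lemma 2 to $x^1$ and its support, with $J=S$ and the paired set $V$. Taking a cover, we obtain a set $V_1$, paired in $\operatorname{supp}x^1$, with $|V_1|\le2k$ and
$$\operatorname{dist}(Ax^1,L_{V_1})\le\|Ax^1-Ay^*\|\le D+3\eta\sqrt\Delta\le\tfrac32\sqrt\Delta .$$
Since $\frac94\Delta\le18Tk\,\mu(x^1)/\eta^2\le Ks\,\mu(x^1)$, Lemma 6 applies. As $(1-\delta)^{-1/2}\le1+\eta$, the vector $x=\mathrm{Blocks}(x^1)$ satisfies $\|Ax^1-Ax\|\le(1+\eta)(D+3\eta\sqrt\Delta)$.

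In both cases $\|v-Ax\|\le D+8\eta\sqrt\Delta$. By the upper bound in (3), the triangle inequality in $\mathbb R^2$, and (9),
$$\sqrt{\operatorname{err}(x)}\le\sqrt{F(N)+(D-\eta\sqrt\Delta)^2}+9\eta\sqrt\Delta\le(1+10\eta)\sqrt\Delta=(1+\varepsilon)\sqrt\Delta .$$

*Computational cost.* Linear programs and NNLS problems are solvable exactly in polynomial time (Kozlov et al., 1980). We obtain $z$ as a vertex of $\{z\ge0:Az=u\}$. The number $\mu(z)$ is a positive rational of polynomial size, so line 3 has polynomially many rounds. Sizes do not accumulate: each iterate is a fit of $u$ or of $Ax^0$ on a subset of the atoms, or is obtained from such a fit by one linear program. The enumerations in line 1 and in Blocks are polynomial for fixed $\varepsilon$. Step 2 takes $O(nrq)$ arithmetic operations, and we may assume $q\le nr$. ∎

The exponent in part (a) depends very badly on $\varepsilon$, so this part is a complexity result rather than a practical method. Part (b) needs only $O(r^2)$ NNLS problems per column, because one deletion sequence serves all values of $k$.

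## 4 The factor 2 cannot be improved

We use the following theorem, conjectured by Lokshtanov et al. (2020) and proved under ETH by Guruswami et al. (2024).

**Parameterized inapproximability.** *Assume ETH. There is $\varepsilon_0>0$ with the following property. Consider instances with $c$ variables over an alphabet of size $d$, in which each constraint involves two variables and the number of constraints is bounded by a computable function of $c$. For no computable $\varphi$ can an algorithm running in time $\varphi(c)d^{O(1)}$ distinguish satisfiable instances from those in which every assignment violates at least a fraction $\varepsilon_0$ of the constraints.*

**Theorem 2.** *Assume ETH and fix $\varepsilon\in(0,1]$. No polynomial-time algorithm, given a TN matrix $A$, a vector $b\ge0$ and an integer $k$, distinguishes between the following cases:*

*(i) $Ax=b$ for some $x\ge0$ with $\|x\|_0\le k$;*

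*(ii) every solution of $Ax=b$ has more than $(2-\varepsilon)k$ non-zero entries.*

*Consequently, no polynomial-time algorithm for (1) on TN dictionaries achieves a finite approximation ratio with $\|X\|_0\le(2-\varepsilon)q$.*

The reduction gives each constraint a planar family of atoms. A satisfied constraint costs one atom, and almost every other constraint costs two. Total nonnegativity severely restricts how these families can be linked, so we encode the links in tiny generic perturbations of a Vandermonde matrix.

*Proof.* Start from a constraint instance with alphabet $\{0,\dots,d-1\}$. Choose a constant $t_0$ with $(1-\varepsilon_0)^{t_0}\le\varepsilon/8$, and replace the constraints by the conjunctions of all $t_0$-tuples of constraints. Repeat the whole list until its length $k$ is at least $8c/\varepsilon$.

Now $k$ is bounded by a function of $c$, and constraint $j$ involves a set $I_j$ of at most $2t_0$ variables. In a negative instance, no assignment satisfies more than $\varepsilon k/8$ constraints. We may assume that each constraint is satisfiable on its own, since otherwise we reject.

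*An affine space.* Let $H=cd(2k)^c$. For $\tau\in\mathbb R^c$, put $\pi_\tau(t)=\sum_{\ell=1}^c\tau_\ell t^{\ell-1}$. Introduce parameters $\xi_{j\ell}$ for $1\le j\le k$ and $\ell\in\{0\}\cup I_j$, and define $w(\tau)\in\mathbb R^{2k}$ by
$$w_{2j-1}(\tau)=\pi_\tau(2j-1)+\xi_{j0}+\sum_{\ell\in I_j}\xi_{j\ell}\tau_\ell,\qquad w_{2j}(\tau)=H-\pi_\tau(2j).$$
Thus $w(\tau)=w(0)+\Sigma\Phi\tau$, where $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. Here $\Phi$ is the $2k\times c$ Vandermonde matrix $(t^{\ell-1})$, with $\xi_{j\ell}$ added at position $(2j-1,\ell)$ for $\ell\in I_j$.

Let $Z=(c+1)!\,(4H^2)^{c+1}+1$. Give the parameters, in any order, the values $Z^{-1},Z^{-2},Z^{-4},Z^{-8},\dots$. Distinct multilinear monomials become distinct powers of $1/Z$, which yields the following property.

> (G) Consider a non-zero multilinear integer polynomial in the parameters, whose coefficients have absolute sum less than $Z$. Its value is non-zero, and has the sign of its term of lowest degree in $1/Z$.

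*A TN matrix with kernel $\operatorname{range}(\Sigma\Phi)$.* Consider a minor of $\Phi$ on consecutive rows and initial columns. Its constant term is a positive Vandermonde determinant, so the minor is positive by (G).

Define a nonnegative bidiagonal matrix $U_1$, with $2k-1$ rows, by
$$(U_1y)_i=y_i/\Phi_{i1}+y_{i+1}/\Phi_{i+1,1}.$$
Then $U_1\Sigma\Phi=[\,0,\ -\Sigma\Phi'\,]$, with $\Sigma$ of the appropriate size and
$$\Phi'_{i,\ell-1}=\Phi_{i+1,\ell}/\Phi_{i+1,1}-\Phi_{i\ell}/\Phi_{i1}.$$
Scaling rows and subtracting successive rows shows that the minors of $\Phi'$ on consecutive rows and initial columns are again positive. We can therefore repeat the construction and form $U=U_c\cdots U_1$.

Nonnegative bidiagonal matrices are TN, so $U$ is TN. It has full row rank $2k-c$ and annihilates $\Sigma\Phi$, which has rank $c$. Hence $\ker U=\operatorname{range}(\Sigma\Phi)$.

*The instance.* Let $\Psi_j$ be the matrix with two rows whose columns are
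$$\Big(g+\xi_{j0}+\sum_{\ell\in I_j}\xi_{j\ell}\sigma_\ell,\ \ H-h\Big)^{\!\top},$$
where $g,h\in\{0,\dots,H-1\}$ and $\sigma$ ranges over the assignments of $I_j$ that satisfy constraint $j$. These columns are positive. Sort them by increasing ratio of the second entry to the first, so that $\Psi_j$ is TN.

The block-diagonal matrix $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_k)$ is then TN. Set $A=U\Psi$ and $b=Uw(0)$. Then $A$ is TN, $b\ge0$, and
$$Ax=b\iff\Psi x=w(\tau)\ \text{ for some }\tau\in\mathbb R^c.\tag{10}$$
There are at most $kH^2d^{2t_0}$ atoms, and each parameter has $O(2^{k(c+1)}\log Z)$ bits. The construction takes time $\varphi(c)d^{O(1)}$ for a computable $\varphi$.

*Satisfiable instances.* Let $\tau$ be a satisfying assignment. For $1\le t\le2k$, the value $\pi_\tau(t)$ is an integer in $[0,H)$. So $(w_{2j-1}(\tau),w_{2j}(\tau))^\top$ is a column of $\Psi_j$ for every $j$. Giving weight one to these $k$ columns proves (i).

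*Negative instances.* Let $Ax=b$, and take $\tau$ as in (10). Let $J$ be the set of blocks in which $x$ has at most one non-zero entry. For $j\in J$, the vector $(w_{2j-1}(\tau),w_{2j}(\tau))^\top$ is a multiple of some column of $\Psi_j$, say the one given by $(g_j,h_j,\sigma^j)$. Therefore
$$(H-h_j)\,w_{2j-1}(\tau)=\Big(g_j+\xi_{j0}+\sum_{\ell\in I_j}\xi_{j\ell}\sigma^j_\ell\Big)w_{2j}(\tau)\qquad(j\in J).\tag{11}$$

This is a solvable linear system in $\tau$. The entries in row $j$ of its augmented matrix are affine functions of the parameters $\xi_{j\ell}$ of that row alone, with integer coefficients of absolute sum at most $4H^2$. Property (G) thus applies to all non-zero minors. So the ranks of the coefficient matrix and of the augmented matrix do not change when the parameters are regarded as indeterminates. Hence (11) is solvable over the field $\mathbb Q(\xi)$ of rational functions.

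Choose a basis of the equations, indexed by $J_0\subseteq J$. Then $|J_0|\le c$. This subsystem has a solution $\hat\tau$ over the subfield $\mathbb F$ generated by the $\xi_{j\ell}$ with $j\in J_0$, and $\hat\tau$ solves all of (11).

For $j\in J\setminus J_0$, the indeterminates $\xi_{j\ell}$ are algebraically independent over $\mathbb F$, so we may compare their coefficients in (11). The coefficient of $\xi_{j0}$ gives $w_{2j}(\hat\tau)=H-h_j\ne0$. The coefficient of $\xi_{j\ell}$ then gives $\hat\tau_\ell=\sigma^j_\ell$ for every $\ell\in I_j$.

The partial assignments $\sigma^j$, $j\in J\setminus J_0$, are therefore mutually consistent, and a single assignment satisfies all these constraints. It follows that $|J|\le c+\varepsilon k/8\le\varepsilon k/4$, and
$$\|x\|_0\ge2(k-|J|)>(2-\varepsilon)k .$$
This proves (ii). A polynomial-time algorithm distinguishing (i) from (ii) would thus contradict parameterized inapproximability.

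For the last assertion, take $B=b$ and $q=k$. An algorithm with a finite ratio and at most $(2-\varepsilon)q$ non-zero entries has error zero in case (i) and positive error in case (ii). ∎

## 5 Conclusion

For totally nonnegative dictionaries, ill-conditioning does not prevent polynomial-time approximation of the matrix-wise sparse MNNLS problem. Any fixed budget factor above 2 allows an error arbitrarily close to the optimum. Under ETH, any fixed factor below 2 allows no finite ratio.

Three questions remain open. The first is whether Theorem 1(a) can be achieved with a practical dependence on $\varepsilon$. The second is the best error ratio at exactly $2q$ non-zero entries, where we only prove the ratio $r$. The third is whether similar guarantees hold for broader classes, since hyperspectral endmember matrices and two-dimensional blurs are generally not totally nonnegative.

## Appendix A. Proof of Lemma 2

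A matrix is *totally positive* (TP) if all its minors are positive. Every TN matrix is a limit of TP matrices (Whitney, 1952; Pinkus, 2010). We also need the classical variation-diminishing property, in the following form.

**Lemma 7.** *Let $M$ be TP, $v\ne0$ and $w=Mv$. Suppose that $(-1)^jw_{i_j}\ge0$ for $j=0,\dots,\nu$, where $i_0<\dots<i_\nu$. Then there are $t_0<\dots<t_\nu$ with $(-1)^jv_{t_j}>0$ for all $j$.*

*Proof.* Group the non-zero entries of $v$ into $\ell$ maximal runs of constant sign. Within each run, combine the columns of $M$ with weights $|v_t|$. This gives $w=M'\sigma$, where $M'$ is TP by multilinearity and $\sigma\in\{\pm1\}^\ell$ alternates. If the conclusion fails, then either $\ell\le\nu$, or $\ell=\nu+1$ and $\sigma_1=-1$.

In the first case, expand the vanishing determinant of $[w,M']$ on rows $i_0,\dots,i_\ell$ along its first column. All terms are nonnegative, so $w$ vanishes on these rows. This is impossible, because $M'$ has full column rank on them. In the second case, Cramer's rule on rows $i_0,\dots,i_\nu$ gives $\sigma_1\ge0$, a contradiction. ∎

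*Proof of Lemma 2.* We find $x\ge0$, supported on a set of width at most $p$ in $S$, such that
$$(Gx)_i=(Gz)_i\quad(i\in N),\qquad(Gx)_i\le(Gz)_i\quad(i\in J).\tag{12}$$
This suffices. Indeed, (12) implies that $e=A(z-x)$ is orthogonal to $L_N$ and that $\langle Ax,e\rangle\ge0$. Hence
$$\|e\|^2\le\langle Az,e\rangle\le\operatorname{dist}(Az,L_N)\,\|e\|.$$

If $|S|\le2p$, take $x=z$. Otherwise, suppose first that $G(J,J)$ is TP; this part of the argument does not use symmetry. Pick $i_*\in J\setminus N$. Let $x$ minimize $(Gx)_{i_*}$ over the nonnegative vectors supported in $S$ that satisfy the equalities in (12). By linear programming duality, there is a vector $v$ indexed by $N\cup\{i_*\}$, with $v_{i_*}=-1$, such that $G(N\cup\{i_*\},S)^\top v$ is nonpositive and vanishes on $\operatorname{supp}x$.

Suppose that $\operatorname{supp}x$ contains $p+1$ pairwise non-consecutive elements of $S$. Insert one element of $S$ between each two of them, and apply Lemma 7 with $\nu=2p$. The $2p+1$ entries of $v$ must then alternate, starting with a positive one. Since $N$ is paired, an even number of its elements precedes $i_*$. This gives $v_{i_*}>0$, a contradiction. So the support of $x$ has width at most $p$.

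Suppose next that $(G(x-z))_i>0$ for some $i\in J\setminus N$. An even number of elements of $N$ precedes $i$, so Lemma 7 applies to $x-z$ on the rows $N\cup\{i\}$. It shows that $x-z$ has $p+1$ positive entries separated by negative ones, which contradicts the width bound. Thus (12) holds.

In general, approximate $G(J,J)$ by TP matrices $G'$. The corresponding vectors $x'$ are bounded, because $G'_{tt}x'_t\le(G'z)_t$ and $G_{tt}>0$ for $t\in S$. Any limit point satisfies (12) and the width bound.

Finally, let $J=S$, and let $x$ minimize $\sum_{i\in S}(Gx)_i$ over all nonnegative vectors supported in $S$ that satisfy (12). Apply the existence statement with $x$ in place of $z$. It gives a feasible $x'$, with support of width at most $p$, such that $Gx'\le Gx$ on $S$. Optimality forces equality. Since $G(S,S)$ is nonsingular, $x'=x$, so this linear program computes the required vector. ∎
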